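# A short proof of global convergence for a conjugate gradient algorithm with modified secant condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrei's main convergence theorem for the truncated conjugate gradient method with modified secant condition states that $\liminf\|g_k\|=0$ for general nonlinear functions. It assumes a bounded level set, a Lipschitz gradient, sufficient descent, a strong Wolfe line search and a secant parameter below an explicit threshold. The proofs of such results known to us follow Gilbert and Nocedal: they show that the normalized directions turn slowly and then analyse long blocks of iterations. We replace this argument by a single one-step inequality for an exponentially weighted length of the search direction. The proof is self-contained, covers the whole parameter range of the theorem, and needs only the standard Wolfe conditions. We also give a direct proof of the companion theorem for uniformly convex functions, under descent and the strong Wolfe conditions, on its whole stated parameter range.

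**MSC:** 90C30, 90C06, 65K05

**Keywords:** Unconstrained optimization, conjugate gradient method, modified secant condition, global convergence, Wolfe line search

## 1. Introduction

We study the problem

$$\min\{f(x):x\in\mathbb R^n\} \tag{1.1}$$

for a continuously differentiable function $f$, and conjugate gradient iterations of the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0, \tag{1.2}$$

$$d_{k+1}=-g_{k+1}+\beta_ks_k,\qquad d_0=-g_0. \tag{1.3}$$

Here $g_k=\nabla f(x_k)$ and $s_k=x_{k+1}-x_k$. We also write $f_k=f(x_k)$ and $y_k=g_{k+1}-g_k$, and all norms are Euclidean. Given $0<\rho\le\sigma<1$, the *standard Wolfe conditions* on $\alpha_k$ are

$$f_{k+1}-f_k\le\rho\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{1.4}$$

The *strong Wolfe conditions* require in addition

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k. \tag{1.5}$$

We call $d_k$ a *descent direction* if $g_k^Td_k<0$. The *sufficient descent condition* asks for a constant $c>0$ such that

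$$g_k^Td_k\le-c\|g_k\|^2\quad\text{for all }k. \tag{1.6}$$

Andrei [1] derived a parameter $\beta_k$ from the Newton direction and a modified secant condition. His main convergence result, [1, Theorem 3.2], concerns a truncated form of this parameter and does not assume convexity. It is prepared by four lemmas, and the reader is referred to earlier papers for the final argument.

That argument originates with Gilbert and Nocedal [5]. Dai and Liao [4] adapted it to parameters of which only one part is truncated. Yabe and Takano [8] carried it over to the modified secant condition. The shortest version we know is the one given by Hager and Zhang [6] for their own method. The framework of [5] is still in use, for example in the recent work of Kumar and Dagar [7].

The proofs in [4, 5, 6, 8] first establish that the changes in $d_k/\|d_k\|$ are square summable, and then study blocks of consecutive steps. We show that both stages can be omitted. If convergence fails, then for a suitable constant $K$ the numbers

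$$\Phi_k=\|d_k\|\exp\left(-K\,\frac{x_k^Td_k}{\|d_k\|}\right)$$

satisfy $\Phi_{k+1}\le\frac12\Phi_k+\text{const}$. The directions are therefore bounded. Every Wolfe step then lowers $f$ by at least a fixed amount, which is impossible.

Section 2 recalls the algorithm. Section 3 proves the two global convergence theorems of [1], without relying on any quoted convergence result. Section 4 compares the proof with the earlier ones. Like those two theorems, our results concern the iteration (1.2)–(1.3). We make no claim about the step length acceleration studied in the later sections of [1].

## 2. The algorithm with modified secant condition

The modified secant condition of Zhang, Deng and Chen [9] corrects the curvature estimate $y_k^Ts_k$ by the term

$$\eta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^Ts_k. \tag{2.1}$$

For a parameter $\delta\ge0$ put

$$q_k=y_k^Ts_k+\delta\eta_k. \tag{2.2}$$

The choice of $\beta_k$ proposed in [1, (2.6)] is

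$$\beta_k=\frac{y_k^Tg_{k+1}}{q_k}-\frac{s_k^Tg_{k+1}}{q_k}+\frac{\delta\eta_k}{q_k}\,\frac{s_k^Tg_{k+1}}{\|s_k\|^2}. \tag{2.3}$$

For general nonlinear functions, [1, (3.16)] truncates the first term and uses in (1.3) the parameter

$$\beta_k^+=\max\left\{\frac{y_k^Tg_{k+1}}{q_k},0\right\}-\frac{s_k^Tg_{k+1}}{q_k}+\frac{\delta\eta_k}{q_k}\,\frac{s_k^Tg_{k+1}}{\|s_k\|^2}. \tag{2.4}$$

## 3. Convergence analysis

The algorithm stops if it meets a stationary point, so we suppose throughout that $g_k\ne0$ for every $k$. The assumptions on $f$ are those of [1].

(i) *The level set $S=\{x:f(x)\le f(x_0)\}$ lies in a ball $\|x\|\le D$.*

(ii) *The gradient of $f$ is Lipschitz continuous, with constant $L>0$, on a neighborhood of $S$.*

Since $S$ is compact, $f$ is bounded below and $\Gamma=\max_{x\in S}\|\nabla f(x)\|$ is finite.

We first record what the line search provides. Suppose that all $d_k$ are descent directions and that (1.4) holds. Then all iterates lie in $S$. Define the positive numbers

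$$a_k=-g_k^Ts_k,\qquad p_k=\frac{a_k}{\|s_k\|}=\frac{-g_k^Td_k}{\|d_k\|}.$$

By (1.4) and (ii),

$$f_k-f_{k+1}\ge\rho a_k,\qquad (1-\sigma)a_k\le y_k^Ts_k\le L\|s_k\|^2. \tag{3.1}$$

The decreasing sequence $f_k$ converges, and hence

$$p_k^2=\frac{a_k}{\|s_k\|^2}\,a_k\le\frac{L}{\rho(1-\sigma)}\,(f_k-f_{k+1})\longrightarrow0. \tag{3.2}$$

This is the classical estimate of Zoutendijk [10].

**Uniformly convex functions.** This case is independent of the main theorem, and the reader may pass directly to Lemma 3.1. If $f$ is uniformly convex, then $S$ is convex and, for some $0<\mu\le L$,

$$(\nabla f(x)-\nabla f(y))^T(x-y)\ge\mu\|x-y\|^2\qquad(x,y\in S). \tag{3.3}$$

**Theorem 3.1.** *Let $f$ be uniformly convex and satisfy (i), (ii) and (3.3). Let $\delta\ge0$ satisfy $3\delta(L-\mu)\le L$. If the iteration (1.2), (1.3), (2.3) generates descent directions and its steps satisfy the strong Wolfe conditions, then $g_k\to0$.*

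**Proof.** Put $\varphi(t)=f(x_k+ts_k)$ for $0\le t\le1$. The derivative $\varphi'$ is Lipschitz, and $\varphi''=(\mu+h)\|s_k\|^2$ almost everywhere, with $0\le h\le L-\mu$. We have $y_k^Ts_k=\int_0^1\varphi''\,dt$, and integration by parts gives $\eta_k=3\int_0^1(2t-1)\varphi''\,dt$. Thus

$$\frac{q_k}{\|s_k\|^2}=\mu+\int_0^1\bigl(1+3\delta(2t-1)\bigr)h(t)\,dt .$$

The integrand is nonnegative on $[\frac12,1]$. On $[0,\frac12]$ it is at least $\min\{0,(1-3\delta)(L-\mu)\}\ge-\mu$. Therefore $q_k\ge\frac\mu2\|s_k\|^2$.

It follows that $0<y_k^Ts_k/q_k\le2L/\mu$, and so $|\delta\eta_k/q_k|=|1-y_k^Ts_k/q_k|\le2L/\mu$. Estimating the three terms of (2.3) separately, with $C=(4L+2)/\mu$ we obtain

$$|\beta_k|\,\|s_k\|\le C\|g_{k+1}\|,\qquad \|d_{k+1}\|\le(1+C)\|g_{k+1}\|.$$

As in Dai et al. [3], multiply (1.3) by $g_{k+1}$ and use (1.5):

$$\|g_{k+1}\|^2=p_{k+1}\|d_{k+1}\|+\beta_kg_{k+1}^Ts_k\le\bigl((1+C)p_{k+1}+\sigma Cp_k\bigr)\|g_{k+1}\|.$$

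Dividing by $\|g_{k+1}\|$ and applying (3.2) gives $g_k\to0$. ■

This is [1, Theorem 3.1]. It includes the endpoint $\delta=L/(3(L-\mu))$ for $L>\mu$, which is stated in [1] but not covered by the proof there.

**General nonlinear functions.** The main theorem rests on the following lemma, which does not involve $f$.

**Lemma 3.1.** *Let $x_k,d_k\in\mathbb R^n$ satisfy $\|x_k\|\le D$, $d_k\ne0$ and $s_k=x_{k+1}-x_k=\alpha_kd_k$ with $\alpha_k>0$. Suppose that, for constants $K\ge0$ and $V\ge\|d_0\|$ and for all $k$,*

$$d_{k+1}=v_k+b_kd_k,\qquad\|v_k\|\le V,\qquad 0\le b_k\le\tfrac12e^{K\|s_k\|}. \tag{3.4}$$

*Then $\|d_k\|\le2(1+KD)e^{2KD}V$ for all $k$.*

**Proof.** For $\|x\|\le D$ define

$$\Phi(x,d)=\|d\|\,e^{-Kx^Tu},\quad\text{where }u=d/\|d\|,\qquad\Phi(x,0)=0.$$

As a function of $d$, this is continuous and satisfies $\Phi(x,bd)=b\,\Phi(x,d)$ for $b\ge0$. For $d\neq0$ its gradient

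$$\nabla_d\Phi(x,d)=e^{-Kx^Tu}\bigl(u-K(I-uu^T)x\bigr)$$

has norm at most $\Lambda=(1+KD)e^{KD}$. Hence $\Phi(x,\cdot)$ is $\Lambda$-Lipschitz on $\mathbb R^n$ (a segment through the origin is treated in two pieces).

Because $s_k$ is a positive multiple of $d_k$, we have $\Phi(x_{k+1},d_k)=e^{-K\|s_k\|}\Phi(x_k,d_k)$. Writing $\Phi_k=\Phi(x_k,d_k)$, we get

$$\Phi_{k+1}\le\Phi(x_{k+1},b_kd_k)+\Lambda V=b_ke^{-K\|s_k\|}\Phi_k+\Lambda V\le\tfrac12\Phi_k+\Lambda V. \tag{3.5}$$

Since $\Phi_0\le\Lambda V$, induction gives $\Phi_k\le2\Lambda V$. Finally, $\|d_k\|\le e^{KD}\Phi_k$. ■

**Theorem 3.2.** *Let $f$ satisfy (i) and (ii), and let*

$$0\le\delta<\frac{1-\sigma}{3(1+\sigma-2\rho)}. \tag{3.6}$$

*If the iteration (1.2), (1.3), (2.4) generates descent directions and its steps satisfy the standard Wolfe conditions (1.4), then*

$$\liminf_{k\to\infty}|g_k^Td_k|=0. \tag{3.7}$$

*In particular, if the sufficient descent condition (1.6) holds, then $\liminf_{k\to\infty}\|g_k\|=0$.*

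**Proof.** Put $M=1-\sigma-3\delta(1+\sigma-2\rho)$. Since $1+\sigma-2\rho>0$, (3.6) gives $0<M<1$. From (2.1) and (3.1),

$$\eta_k=6(f_k-f_{k+1})-6a_k+3y_k^Ts_k\ge3y_k^Ts_k-6(1-\rho)a_k\ge-\frac{3(1+\sigma-2\rho)}{1-\sigma}\,y_k^Ts_k .$$

Consequently

$$q_k\ge\frac{M}{1-\sigma}\,y_k^Ts_k\ge Ma_k>0. \tag{3.8}$$

The three numbers $a_k$, $y_k^Ts_k$ and $q_k$ thus lie in $(0,q_k/M]$. Taking differences,

$$|s_k^Tg_{k+1}|=|y_k^Ts_k-a_k|\le\frac{q_k}{M},\qquad|\delta\eta_k|=|q_k-y_k^Ts_k|\le\frac{q_k}{M}. \tag{3.9}$$

By (1.3) and (2.4) we have $d_{k+1}=v_k+b_kd_k$, where

$$v_k=-g_{k+1}-\frac{s_k^Tg_{k+1}}{q_k}\,s_k+\frac{\delta\eta_k}{q_k}\,\frac{s_k^Tg_{k+1}}{\|s_k\|^2}\,s_k,\qquad b_k=\frac{\alpha_k\max\{y_k^Tg_{k+1},0\}}{q_k}.$$

From (3.9) and $\|s_k\|\le2D$ we obtain $\|v_k\|\le V:=\Gamma+(2D+\Gamma)/M$. Also $\|d_0\|\le\Gamma\le V$.

Suppose that (3.7) is false. Then there is $\varepsilon>0$ with $-g_k^Td_k\ge\varepsilon$ for all $k$, and (3.8) gives $q_k\ge M\alpha_k\varepsilon$. With $K=L\Gamma/(M\varepsilon)$,

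$$0\le b_k\le\frac{\alpha_kL\|s_k\|\,\Gamma}{M\alpha_k\varepsilon}=K\|s_k\|\le\tfrac12e^{K\|s_k\|}.$$

By Lemma 3.1 there is a constant $B$ with $\|d_k\|\le B$ for all $k$. Then $p_k\ge\varepsilon/B$ for all $k$, contradicting (3.2). This proves (3.7), and the last assertion follows from $c\|g_k\|^2\le|g_k^Td_k|$. ■

A strong Wolfe step satisfies (1.4), so Theorem 3.2 contains [1, Theorem 3.2], with the same range of $\delta$. The proof also allows arbitrary restarts $d_{k+1}=-g_{k+1}$: at such a step take $v_k=-g_{k+1}$ and $b_k=0$.

## 4. Comparisons with earlier proofs

**What is borrowed.** Several ingredients of Section 3 are known.

- The lower bound $q_k\ge Ma_k$ is [1, (3.27)–(3.28)], which follows Yabe and Takano [8].
- Splitting $d_{k+1}$ into a bounded vector and a nonnegative multiple of $d_k$ is the device of Dai and Liao [4].
- Reaching the contradiction through a uniform bound on $\|d_k\|$, under the standard Wolfe conditions, is the plan of Hager and Zhang [6].
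- The geometric reason for convergence is due to Gilbert and Nocedal [5]. Long directions hardly turn, and a bounded set leaves no room for many long steps in one direction.

Exponential weights are also a familiar means of producing a contraction, as in Bielecki's norm for differential equations [2]. Our contribution is the function $\Phi$ and the inequality (3.5), which we have not seen in the conjugate gradient literature.

**What is removed.** After the elementary estimates on the parameter, the earlier proofs assume that the gradients stay away from zero and take the following steps.

1. They show that $\sum\|d_k\|^{-2}<\infty$ and deduce that $\sum\|u_{k+1}-u_k\|^2<\infty$, where $u_k=d_k/\|d_k\|$.
2. They choose a block length and a sufficiently late starting index. The Cauchy–Schwarz inequality then bounds the total length of the steps in each later block.
3. They expand the recursion for $\|d_k\|^2$ into a sum of products and estimate the products block by block. This is done by counting long steps in [4, 5, 8], and by the arithmetic–geometric mean inequality in [6].

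Lemma 3.1 replaces all three steps by one differentiation and one induction.

Two further ingredients of [1] are no longer needed. The first is the hypothesis $\alpha_k\ge\omega>0$ of [1, Lemma 3.3], since $\alpha_k$ cancels in our bound for $b_k$. The second is the mean value estimate $|\eta_k|\le3L\|s_k\|^2$, whose place is taken by (3.9). As a result, the proof of Theorem 3.2 uses the Lipschitz condition only at pairs of consecutive iterates. The segments joining them need not lie in the neighborhood in (ii).

**Property (\*).** The simplification is not special to formula (2.4). Consider any method $d_{k+1}=-g_{k+1}+b_kd_k$ with $b_k\ge0$, under (i), (ii), (1.4) and (1.6). Suppose it has Property (\*) of [5]: if the gradients stay away from zero, there are $b>1$ and $\lambda>0$ such that $b_k\le b$ for all $k$, and $b_k\le1/(2b)$ whenever $\|s_k\|\le\lambda$.

If the gradients did stay away from zero, (3.4) would hold with $V=\Gamma$ and $K=\lambda^{-1}\ln(2b)$. Lemma 3.1 and (1.6) would then keep $p_k$ away from zero, contrary to (3.2). This reproves the convergence theorem of Gilbert and Nocedal for such methods with Wolfe steps.

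**An iteration bound.** The argument is also quantitative. Under the hypotheses of Theorem 3.2 and (1.6), suppose that $\|g_k\|\ge\gamma>0$ for $0\le k<m$. The induction in Lemma 3.1 applies to these indices with $K=L\Gamma/(Mc\gamma^2)$. It gives $\|d_k\|\le B=2(1+KD)e^{2KD}V$, and so $p_k\ge c\gamma^2/B$. Summing (3.2) yields

$$m\le\frac{L\,(f_0-\min f)\,B^2}{\rho(1-\sigma)c^2\gamma^4}. \tag{4.1}$$

The right-hand side is $\exp(O(\gamma^{-2}))$ as $\gamma\to0$. We do not claim that this order is sharp.

## 5. Conclusion

We have reduced the global convergence theorem of [1] for general nonlinear functions to elementary consequences of the Wolfe conditions and the one-step inequality (3.5). The assumptions on $f$, the sufficient descent condition and the range of $\delta$ are unchanged, while the standard Wolfe conditions replace the strong ones. Lemma 3.1 refers neither to the objective function nor to a particular formula for $\beta_k$. It can therefore replace the block argument for any method with bounded iterates whose directions have the form (3.4).

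## References

1. N. Andrei, *Accelerated conjugate gradient algorithm with modified secant condition for unconstrained optimization.* Manuscript, Research Institute for Informatics, Bucharest, March 3, 2008.
2. A. Bielecki, *Une remarque sur la méthode de Banach–Cacciopoli–Tikhonov dans la théorie des équations différentielles ordinaires.* Bull. Acad. Polon. Sci. Cl. III, 4 (1956), pp. 261–264.
3. Y.H. Dai, J. Han, G. Liu, D. Sun, H. Yin and Y. Yuan, *Convergence properties of nonlinear conjugate gradient methods.* SIAM J. Optim., 10 (1999), pp. 345–358.
4. Y.H. Dai and L.Z. Liao, *New conjugacy conditions and related nonlinear conjugate gradient methods.* Appl. Math. Optim., 43 (2001), pp. 87–101.
5. J.C. Gilbert and J. Nocedal, *Global convergence properties of conjugate gradient methods for optimization.* SIAM J. Optim., 2 (1992), pp. 21–42.
6. W.W. Hager and H. Zhang, *A new conjugate gradient method with guaranteed descent and an efficient line search.* SIAM J. Optim., 16 (2005), pp. 170–192.
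7. S. Kumar and P. Dagar, *Wolfe-type non-linear conjugate gradient methods for robust multiobjective optimization.* arXiv:2612.08675, 2026.
8. H. Yabe and M. Takano, *Global convergence properties of nonlinear conjugate gradient methods with modified secant condition.* Comput. Optim. Appl., 28 (2004), pp. 203–225.
9. J.Z. Zhang, N.Y. Deng and L.H. Chen, *New quasi-Newton equation and related methods for unconstrained optimization.* J. Optim. Theory Appl., 102 (1999), pp. 147–167.
10. G. Zoutendijk, *Nonlinear programming, computational methods.* In Integer and Nonlinear Programming, J. Abadie (ed.), North-Holland, Amsterdam, 1970, pp. 37–86.

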